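\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{hyperref}

\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\is}{\mathbin{\scriptstyle\bullet}}
\def\Lbrack{[\![}
\def\Rbrack{]\!]}
\def\F{{\cal F}}
\def\J{{\cal J}}
\def\N{{\cal N}}
\def\R{{\cal R}}
\numberwithin{equation}{section}

\begin{document}
\title{Optimal stopping under a random horizon\\ with prescribed hazard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathbb F$ be a filtration and $\tau$ a positive and finite random time whose Az\'ema supermartingale is positive. In credit risk and life insurance one estimates the hazard of $\tau$. Without the immersion hypothesis, the hazard does not determine the value of an optimal stopping problem with horizon $\tau$. We find the exact interval of values that it allows, for an arbitrary filtration, an adapted hazard factor decreasing to zero, and bounded optional rewards. The end points are expressed through Choquet integrals with respect to a single submodular capacity, which is itself the value of an optimal stopping problem. The lower end point can require randomized stopping. For rewards in $[0,1]$, we prove that the true value $x$ and the value $y$ computed from the hazard alone satisfy $x^2/2\le y\le 1-(1-x)^2/2$, and that no smaller closed region works. For Brownian motion and constant intensity, we solve the optimal selling problem in closed form under the best and the worst horizon. In that setting we also show that the sharp upper bound for the tail of the position, given survival, solves the Fisher--KPP free boundary problem.
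\end{abstract}

\section{Introduction}
We start from a filtered probability space $(\Omega,\F,\mathbb F,P)$, where $\mathbb F$ is the public information, and from a random time $\tau$, such as a default time or a death time. We write $\mathbb G$ for the progressive enlargement of $\mathbb F$ with $\tau$. An agent receives $X_\theta$ if she stops at a time $\theta<\tau$, and $k_\tau$ otherwise, where $X$ and $k$ are $\mathbb F$-optional. The value of her problem is
\begin{equation}\label{problem}
V(\tau):=\sup_{\theta}E\big[X^{\mathbb G}_\theta\big],\qquad X^{\mathbb G}:=XI_{\Lbrack0,\tau\Lbrack}+k_\tau I_{\Lbrack\tau,\infty\Lbrack},
\end{equation}
where $\theta$ runs through the finite $\mathbb G$-stopping times.

Choulli and Alsheyab \cite{CA} analyze this problem when $G_t:=P(\tau>t|\F_t)$ is positive. In that case $G=N\widetilde{\cal E}$, where $N$ is a local martingale and $\widetilde{\cal E}$ is a nonincreasing process, which we call the {\it hazard factor}. In intensity models it equals $\exp(-\int_0^\cdot\lambda_sds)$. Their Theorem 3.5 describes two Snell envelopes of $X^{\mathbb G}$. The first is taken under $P$ and involves both factors of $G$. The second is taken under a measure $\widetilde Q$ that removes $N$, and before $\tau$ it involves $\widetilde{\cal E}$ only. The second envelope is what one obtains by discounting at the hazard rate, while the first is the true value. It is the hazard that credit spreads and mortality tables are used to estimate. We therefore fix it, let $\tau$ vary, and ask the following questions.
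\begin{enumerate}
\item Which values $V(\tau)$ are compatible with a given hazard factor?
\item How much can an agent secure if the hazard is all that she knows about $\tau$?
\item How far apart can the two Snell envelopes be?
\item What do the extremal horizons look like in a concrete model?
\end{enumerate}

Our answers rest on the set function
$$c(A):=\inf\left\{E\big[\widetilde{\cal E}_{\sigma-}^{-1}I_{\{\sigma<\infty\}}\big]:\ \sigma\mbox{ is an $\mathbb F$-stopping time, finite on }A\right\}.$$
We prove that $c$ is submodular, and that the sharp bounds for bounded European claims are Choquet integrals with respect to it (Theorem \ref{capacity}). For bounded rewards this answers the first two questions (Theorem \ref{range}). For rewards in $[0,1]$, the third is answered by two sharp quadratic inequalities (Theorem \ref{twoSnell}). We treat the fourth for Brownian motion and constant intensity (Theorems \ref{selling} and \ref{FKPP}).

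It is known that the intensity does not determine prices when immersion fails; see El Karoui, Jeanblanc and Jiao \cite{EJJ} and Jeanblanc and Li \cite{JL}. To our knowledge, the extent of this indeterminacy has not been computed, even for European claims. The closest bounds concern other families of models. Li, Liu and Rutkowski \cite{LLR} bound vulnerable European and American options over equivalent martingale measures, under which the hazard varies. Glasserman and Yang \cite{GY} fix only the law of $\tau$, which leads to a transport problem. The methods that we borrow are credited where we use them.

The paper has four sections and an appendix. Section 2 sets up the class of horizons. Section 3 states and proves the main results, and Section 4 concludes. Two technical proofs are deferred to the appendix.

\section{Notation and the prescribed hazard setting}
We first fix notation, then parametrize the horizons, and finally rewrite (\ref{problem}) under $\mathbb F$.

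\subsection{General notation}
The filtration $\mathbb F$ satisfies the usual conditions, and $\F_\infty:=\bigvee_t\F_t$. Martingales, projections and optional processes refer to $\mathbb F$; see \cite{DM} for the general theory. Martingales are taken right-continuous with left limits (RCLL). We denote by $\J$ the set of $[0,\infty]$-valued $\mathbb F$-stopping times, by $Y^\sigma$ the process $Y$ stopped at $\sigma$, by $\varphi\is Y$ the integral of $\varphi$ with respect to $Y$, and by ${\cal E}(Y)$ the stochastic exponential. The integral $\int_s^t$ is taken over $(s,t]\cap\mathbb R$.

Throughout, we fix an adapted, RCLL and nonincreasing process $H$ with
\begin{equation}\label{H}
H_{0-}=H_0=1,\qquad H>0,\qquad H_\infty=0,
\end{equation}
and we put
$$K:=1-H,\qquad b:=1/H_-,\qquad T_n:=\inf\{t:\ H_t\le 1/n\}.$$
The process $b$ is nondecreasing with $b_0=1$. The stopping times $T_n$ are finite, increase to infinity, and satisfy $b_{T_n}\le n$ and $H_{T_n}\le1/n$.

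\subsection{The horizons with hazard factor $H$}
A {\it horizon} is a random time $\tau$, defined on an extension of $(\Omega,\F,P)$, such that $0<\tau<\infty$ and $G>0$. Here $G$ and $\widetilde G$ are the optional projections of $I_{\Lbrack0,\tau\Lbrack}$ and $I_{\Lbrack0,\tau\Rbrack}$. Let $D^o$ be the dual optional projection of $I_{\Lbrack\tau,\infty\Lbrack}$, and let $m$ be the martingale $G+D^o$. By \cite[Lemma 2.2]{CA}, the processes $G_-$ and $\widetilde G$ are positive and
$$G=N\widetilde{\cal E},\qquad\mbox{where}\quad N:={\cal E}(G_-^{-1}\is m),\quad\widetilde{\cal E}:={\cal E}(-\widetilde G^{-1}\is D^o).$$
We call $N$ the {\it martingale factor} of $\tau$, and we denote by $\R(H)$ the class of horizons with $\widetilde{\cal E}=H$. When $H=\exp(-\int_0^\cdot\lambda_sds)$, these are the horizons that avoid $\mathbb F$-stopping times and have intensity $\lambda$.

Since $\widetilde G=G+\Delta D^o$, we have $\widetilde{\cal E}=\widetilde{\cal E}_-G/\widetilde G$. Hence every $\tau\in\R(H)$ satisfies
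\begin{equation}\label{factors}
G=NH,\qquad\widetilde G=NH_-,\qquad D^o=N\is K.
\end{equation}
As $\widetilde G\le1$, its martingale factor belongs to the convex set
$$\N:=\{N:\ N\mbox{ is a local martingale},\ N_0=1,\ 0\le N\le b\}.$$
We write $\N^u$ for the set of uniformly integrable martingales in $\N$.

\begin{lemma}\label{basic}
For $N\in\N$, the following assertions hold.\\
{\rm(a)} $N^\sigma\in\N$ for every $\sigma\in\J$, and $N^{T_n}\le n$.\\
{\rm(b)} $E[\int_\sigma^\infty NdK|\F_\sigma]=N_\sigma H_\sigma$ for every finite $\sigma\in\J$. In particular, $E\int_0^\infty NdK=1$.\\
{\rm(c)} Let $\varphi$ be optional with $|\varphi|\le\beta$ for a constant $\beta$, and put $\xi:=\int_0^\infty\varphi\,dK$. Then
$$\Big|E\int_0^\infty\varphi NdK-E[N_{T_n}\xi]\Big|\le\frac{2\beta}n.$$
If $N\in\N^u$, then $E\int_0^\infty\varphi NdK=E[N_\infty\xi]$.
\end{lemma}

The next proposition shows that, up to an arbitrarily small perturbation, every element of $\N$ comes from a horizon.

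\begin{proposition}\label{realize}
Let $N\in\N$.\\
{\rm(a)} If $N>0$ and $\int_0^\infty I_{\{NH=1\}}dK=0$, then $N$ is the martingale factor of some $\tau\in\R(H)$.\\
{\rm(b)} For $0<\varepsilon\le1$, the process $N^{(\varepsilon)}:=\varepsilon+(1-\varepsilon)N$ is the martingale factor of some $\tau\in\R(H)$.
\end{proposition}

This is a variant of the construction of random times through multiplicative systems, for which we refer to \cite{Meyer,JS,LR,JL}. The lemma and the proposition are proved in Appendix \ref{app}.

\subsection{Rewards}
A {\it reward} is a pair $(X,k)$ of optional processes. It is chosen once, independently of $\tau$. We say that it is bounded, or $[0,1]$-valued, if both processes are. For $\sigma\in\J$ we put
$$k^{[\sigma]}:=kI_{\Lbrack0,\sigma\Rbrack}+X_\sigma I_{\Rbrack\sigma,\infty\Lbrack},\qquad
\widehat X_\sigma:=\int_0^\infty k^{[\sigma]}dK=H_\sigma X_\sigma I_{\{\sigma<\infty\}}+(k\is K)_\sigma.$$
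Every $\mathbb G$-stopping time $\theta$ satisfies $\theta\wedge\tau=\sigma\wedge\tau$ for some $\sigma\in\J$ (see \cite[Lemma 3.4]{CA}), and then $X^{\mathbb G}_\theta=k^{[\sigma]}_\tau$. Thus, for a bounded reward and $\tau\in\R(H)$ with martingale factor $N$, (\ref{factors}) gives
\begin{equation}\label{reduction}
V(\tau)=v(N):=\sup_{\sigma\in\J}E\int_0^\infty k^{[\sigma]}NdK.
\end{equation}
We use this formula to define $v$ on all of $\N$. The value computed from the hazard alone is $V^0:=v(1)=\sup_{\sigma\in\J}E[\widehat X_\sigma]$.

\section{Optimal stopping under a prescribed hazard}
This section has four subsections. The first studies the capacity, and the second derives the range of the value from it. The third compares the two Snell envelopes, and the fourth treats Brownian motion.

\subsection{The capacity generated by the hazard}
For $A\in\F_\infty$, we put
\begin{equation}\label{c}
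c(A):=\inf\left\{E\big[b_\sigma I_{\{\sigma<\infty\}}\big]:\ \sigma\in\J,\ \sigma<\infty\ P\mbox{-a.s.\ on }A\right\}.
\end{equation}
This set function is nondecreasing, vanishes on null sets, and satisfies $c(\Omega)=1$. The upper and lower Choquet integrals of $\xi\in L^\infty(\F_\infty)$ are
$$\overline C(\xi):=\int_0^\infty c(\xi>x)dx-\int_{-\infty}^0\big(1-c(\xi>x)\big)dx,\qquad\underline C(\xi):=-\overline C(-\xi).$$
A {\it chain} is a family of events that is totally ordered by inclusion.

\begin{theorem}\label{capacity}
Under (\ref{H}), the following assertions hold.\\
{\rm(a)} Let ${\cal C}$ be a finite chain in $\F_\infty$, or any chain in $\F_{T_n}$ for some $n$. Then there is one $N\in\N^u$ such that $E[N_\infty I_A]=c(A)$ for all $A\in{\cal C}$.\\
{\rm(b)} For all $A,A'\in\F_\infty$ we have $c(A\cup A')+c(A\cap A')\le c(A)+c(A')$. A probability $Q$ on $\F_\infty$ satisfies $Q\le c$ if and only if $Q=N_\infty\cdot P$ for some $N\in\N^u$. Moreover,
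\begin{equation}\label{choquet}
\overline C(\xi)=\sup_{N\in\N^u}E[N_\infty\xi],\qquad\xi\in L^\infty(\F_\infty).
\end{equation}
{\rm(c)} For every bounded optional process $\varphi$,
$$\sup_{\tau\in\R(H)}E[\varphi_\tau]=\overline C\Big(\int_0^\infty\varphi\,dK\Big),\qquad\inf_{\tau\in\R(H)}E[\varphi_\tau]=\underline C\Big(\int_0^\infty\varphi\,dK\Big).$$
{\rm(d)} Suppose that $H$ is deterministic. Let $T<\infty$ and let $\xi$ be $\F_T$-measurable. Then
$$P(\xi>x\,|\,\tau>T)\le c(\xi>x)\qquad\mbox{for all }\tau\in\R(H),\ x\in\mathbb R.$$
For each $\varepsilon\in(0,1)$, there is one $\tau\in\R(H)$ such that $P(\xi>x\,|\,\tau>T)\ge(1-\varepsilon)c(\xi>x)$ for all $x$.
\end{theorem}

Thus the optimization over horizons splits into the stopping problems (\ref{c}), one for each level of the claim, and these can be solved separately.

\begin{remark}
On a finite tree, a nonnegative martingale below $b$ is a flow under capacity constraints, and a stopping time is a cut. For a single event, assertion (a) is then the max-flow min-cut theorem \cite{LP}. For a chain, it is an instance of Edmonds' greedy algorithm \cite{Edmonds}, which our proof carries over to general filtrations. The relation between submodularity and (\ref{choquet}) is classical \cite{FS}. Coverings of events by stopping times are also used, for another purpose, in \cite{RLKR}.
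\end{remark}

For an integrable random variable $Z$, we write $(Z_t)$ for the martingale $E[Z|\F_t]$. Let ${\cal P}$ be the set of nonnegative $Z\in L^1(\F_\infty)$ whose martingale is dominated by $b$. By the optional section theorem, the domination is equivalent to $Z_\sigma\le b_\sigma$ a.s.\ for every finite $\sigma\in\J$. We put ${\cal P}(A):=\{Z\in{\cal P}:Z=0\mbox{ on }A^c\}$. The theorem relies on the following lemma.

\begin{lemma}\label{saturation}
Let $A\in\F_\infty$.\\
{\rm(a)} $E[ZI_A]\le c(A)$ for every $Z\in{\cal P}$.\\
{\rm(b)} For every $Z\in{\cal P}(A)$ there is $Z'\in{\cal P}(A)$ with $Z'\ge Z$ and $E[Z']=c(A)$.
\end{lemma}

\begin{proof}
If $\sigma$ is finite on $A$, then $E[ZI_A]\le E[Z_\sigma I_{\{\sigma<\infty\}}]\le E[b_\sigma I_{\{\sigma<\infty\}}]$. This proves (a).

To prove (b), put $Z^0:=Z$, and choose $Z^{j+1}\in{\cal P}(A)$ inductively so that $Z^{j+1}\ge Z^j$ and
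$$E[Z^{j+1}]\ge\sup\{E[Y]:\ Y\in{\cal P}(A),\ Y\ge Z^j\}-2^{-j}.$$
These expectations are at most one. By monotone convergence, $Z':=\lim_jZ^j$ belongs to ${\cal P}(A)$. It is maximal there: if $Y\in{\cal P}(A)$ and $Y\ge Z'$, then $E[Y]\le E[Z']+2^{-j}$ for all $j$, so that $Y=Z'$.

Fix $\delta\in(0,1)$ and put
$$\sigma:=\inf\{t:\ Z'_t>(1-\delta)b_t\},\qquad A':=A\cap\{\sigma=\infty\}.$$
The martingale $P(A'|\F_t)$ vanishes on $\Lbrack\sigma,\infty\Lbrack$. On $\Lbrack0,\sigma\Lbrack$ we have
$$Z'_t+\delta P(A'|\F_t)\le(1-\delta)b_t+\delta\le b_t.$$
Hence $Z'+\delta I_{A'}\in{\cal P}(A)$, and maximality gives $P(A')=0$. So $\sigma$ is admissible in (\ref{c}). Since $(Z'_t)$ is right-continuous and $b$ is nondecreasing, $Z'_\sigma\ge(1-\delta)b_\sigma$ on $\{\sigma<\infty\}$. Therefore
$$E[Z']\ge(1-\delta)E\big[b_\sigma I_{\{\sigma<\infty\}}\big]\ge(1-\delta)c(A).$$
We conclude by letting $\delta$ go to zero and using (a).
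\end{proof}

\begin{proof}[Proof of Theorem \ref{capacity}]
The proof has three parts.\\
{\bf Part 1.} We prove (a). Consider a finite chain $A_1\subset\dots\subset A_r$, where we may assume $A_r=\Omega$. Starting from zero and applying Lemma \ref{saturation}-(b) repeatedly, we obtain $Z^1\le\dots\le Z^r$ with $Z^i\in{\cal P}(A_i)$ and $E[Z^i]=c(A_i)$. Then
$$c(A_i)=E[Z^iI_{A_i}]\le E[Z^rI_{A_i}]\le c(A_i).$$
As $Z^r_0\le1$ and $E[Z^r]=1$, we have $Z_0^r=1$. So the martingale of $Z^r$ belongs to $\N^u$, and it has the required property.

Next, the set
\begin{equation}\label{Zn}
{\cal Z}_n:=\{N_{T_n}:N\in\N\}=\{Z\in{\cal P}:\ Z\mbox{ is $\F_{T_n}$-measurable},\ E[Z]=1\}
\end{equation}
is convex, bounded and closed in $L^2$, hence weakly compact. For a chain ${\cal C}\subset\F_{T_n}$, the weakly closed sets $\{Z\in{\cal Z}_n:E[ZI_A]=c(A)\}$, $A\in{\cal C}$, have the finite intersection property, as we see by stopping the martingale above at $T_n$. Hence they have a common point.\\
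{\bf Part 2.} We prove (b). If $N\in\N^u$, then $N_\infty\cdot P\le c$ by Lemma \ref{saturation}-(a). Conversely, suppose $Q\le c$. Then $Q\ll P$, and we let $N$ be the density process. For a finite $\sigma\in\J$, put $A:=\{N_\sigma>b_\sigma\}$. The stopping time equal to $\sigma$ on $A$ and to infinity elsewhere gives
$$E[N_\sigma I_A]=Q(A)\le E[b_\sigma I_A].$$
So $P(A)=0$. It follows that $N\le b$ and $N_0=1$, that is, $N\in\N^u$.

Given $A$ and $A'$, assertion (a) provides $Q\le c$ that agrees with $c$ on $A\cap A'$ and on $A\cup A'$. Thus
$$c(A\cup A')+c(A\cap A')=Q(A)+Q(A')\le c(A)+c(A').$$
If $\xi$ takes finitely many values, (\ref{choquet}) follows from Lemma \ref{saturation}-(a) and from assertion (a) applied to the events $\{\xi>x\}$. It extends to $L^\infty(\F_\infty)$ because both sides are $1$-Lipschitz for the uniform norm.\\
{\bf Part 3.} We prove (c) and (d). By (\ref{factors}) and Proposition \ref{realize}-(b),
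$$\sup_{\tau\in\R(H)}E[\varphi_\tau]=\sup_{N\in\N}E\int_0^\infty\varphi NdK.$$
By Lemma \ref{basic}-(c) and (\ref{choquet}), this equals $\overline C(\int_0^\infty\varphi\,dK)$. Replacing $\varphi$ with $-\varphi$ completes (c).

If $H$ is deterministic, then $T\le T_n$ for some $n$. So $N^T\in\N^u$, and $P(A|\tau>T)=E[N_TI_A]\le c(A)$ for $A\in\F_T$. For the last claim, take $N$ from (a) for the chain $\{\xi>x\}$, $x\in\mathbb R$, and use a horizon with martingale factor $N^{(\varepsilon)}$.
\end{proof}

\subsection{The exact range of the value}
We now turn to the first two questions of the introduction. Put
$$\overline V:=\sup_{\tau\in\R(H)}V(\tau),\qquad\underline V:=\inf_{\tau\in\R(H)}V(\tau),$$
and let $\Xi$ be the set of finite convex combinations of the variables $\widehat X_\sigma$, $\sigma\in\J$.

\begin{theorem}\label{range}
Suppose that (\ref{H}) holds and that the reward is bounded. Then the following assertions hold.\\
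{\rm(a)} Every number in $(\underline V,\overline V)$ equals $V(\tau)$ for some $\tau\in\R(H)$.\\
{\rm(b)} The end points are
\begin{equation}\label{ends}
\overline V=\sup_{\sigma\in\J}\overline C(\widehat X_\sigma),\qquad\underline V=\sup_{\xi\in\Xi}\underline C(\xi).
\end{equation}
{\rm(c)} There is a model in which $\sup_{\sigma\in\J}\underline C(\widehat X_\sigma)<\underline V$.
\end{theorem}

\begin{remark}
Suppose that the agent privately draws the rule $\sigma_i$ with probability $p_i$, or exercises the fraction $p_i$ of her position at $\sigma_i$. By Theorem \ref{capacity}-(c), her worst expected reward over $\R(H)$ is $\underline C(\sum_ip_i\widehat X_{\sigma_i})$. So an agent who knows only the hazard can secure any amount below $\underline V$, which is the worst case of an agent who is told the whole model. By (c), a single stopping time may not achieve this. For randomized stopping under law invariant risk measures, we refer to \cite{BK}.
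\end{remark}

\begin{proof}[Proof of Theorem \ref{range}]
Let $\beta$ bound $|X|$ and $|k|$.\\
{\bf Part 1.} By Lemma \ref{basic}-(b), the map $r\mapsto v(rN+(1-r)N')$ is $2\beta$-Lipschitz on $[0,1]$ for all $N,N'\in\N$. The set $\N^\circ:=\{N^{(\varepsilon)}:N\in\N,\ 0<\varepsilon\le1\}$ is convex. Hence $v(\N^\circ)$ is an interval, and it is dense in $v(\N)$. Proposition \ref{realize} and (\ref{reduction}) give
$$v(\N^\circ)\subset\{V(\tau):\tau\in\R(H)\}\subset v(\N).$$
This proves (a), and shows that $\overline V$ and $\underline V$ are the supremum and the infimum of $v$ on $\N$.\\
{\bf Part 2.} By Lemma \ref{basic}-(c), $|v(N)-v(N^{T_n})|\le2\beta/n$. So we may replace $\N$ with $\N^u$, where
$$v(N)=\sup_{\sigma\in\J}E[N_\infty\widehat X_\sigma]=\sup_{\xi\in\Xi}E[N_\infty\xi].$$
In view of (\ref{choquet}), this yields the formula for $\overline V$ and the inequality $\underline V\ge\sup_{\xi\in\Xi}\underline C(\xi)$.

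For the converse, we apply the minimax theorem \cite{Sion} to the bilinear form $E[Z\xi]$, on the product of the weakly compact convex set ${\cal Z}_n$ of (\ref{Zn}) and the convex set $\Xi\subset L^2$. It gives
$$\underline V\le\min_{Z\in{\cal Z}_n}\sup_{\xi\in\Xi}E[Z\xi]=\sup_{\xi\in\Xi}\min_{Z\in{\cal Z}_n}E[Z\xi].$$
Each $\xi\in\Xi$ has the form $\int_0^\infty\varphi\,dK$ with $\varphi$ optional and $|\varphi|\le\beta$. Hence Lemma \ref{basic}-(c) and (\ref{choquet}) bound the last minimum by $\underline C(\xi)+2\beta/n$. Letting $n$ go to infinity proves (b).\\
{\bf Part 3.} Let $\Omega=\{1,2,3\}$ and $P=(\frac12,\frac38,\frac18)$. Let $\F_t$ be trivial for $t<1$, generated by $\{1\}$ for $1\le t<2$, and equal to the power set for $t\ge2$. Take any deterministic $H$ that satisfies (\ref{H}) and equals $\frac12$ on $[\frac12,3]$. Let $X=k$ be zero on $[0,1)$, $(4,0,0)$ on $[1,2)$, and $(4,8,-8)$ on $[2,\infty)$.

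Then $\widehat X=H_-\is X=X/2$, so the possible variables $\widehat X_\sigma$ are $0$, $(2,0,0)$ and $(2,4,-4)$. The measures $N_\infty\cdot P$, $N\in\N^u$, are the probabilities dominated by $2P=(1,\frac34,\frac14)$. Thus $\underline C$ takes the values $0$, $0$ and $\frac12$ at these three variables. However, $(2,2,-2)\in\Xi$ and $\underline C(2,2,-2)=1$. This proves (c).
\end{proof}

\subsection{The Snell envelope under $P$ versus the Snell envelope under $\widetilde Q$}
This subsection gives bounds that hold uniformly over filtrations and rewards. For a bounded reward and $\tau\in\R(H)$ with martingale factor $N$, we put
\begin{align*}
S_t&:=\frac1{G_t}\esssup_{\sigma\in\J,\ \sigma\ge t}E\Big[\int_t^\infty k^{[\sigma]}NdK\,\Big|\,\F_t\Big],\\
S^0_t&:=\frac1{H_t}\esssup_{\sigma\in\J,\ \sigma\ge t}E\Big[\int_t^\infty k^{[\sigma]}dK\,\Big|\,\F_t\Big].
\end{align*}
We say that the reward {\it has maturity} $T$ if $X_s=k_s=X_T$ for $s>T$. On $\{t<\tau\}$, $S_t$ is the $(\mathbb G,P)$-Snell envelope of $X^{\mathbb G}$. For a reward with maturity $T\ge t$, $S^0_t$ is, on the same event, the Snell envelope under $\widetilde Q:=N_{T\wedge\tau}^{-1}\cdot P$; see \cite[Theorem 3.5]{CA} and its proof. If $\F_0$ is trivial, then $S_0=V(\tau)$ and $S_0^0=V^0$.

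From now on, the {\it Brownian setting} means that $H_t=e^{-\lambda t}$ for a constant $\lambda>0$, and that there is an $\mathbb F$-Brownian motion $W$. The filtration may be larger than that of $W$.

\begin{theorem}\label{twoSnell}
Suppose that (\ref{H}) holds. For $[0,1]$-valued rewards, the following assertions hold.\\
{\rm(a)} For every $\tau\in\R(H)$ and $t\ge0$,
\begin{equation}\label{quadratic}
\tfrac12G_tS_t^2\ \le\ S^0_t\ \le\ 1-\tfrac12G_t(1-S_t)^2\qquad P\mbox{-a.s.}
\end{equation}
{\rm(b)} If the reward has maturity $T$ and $K_T\le p$ for a constant $p\le1$, then $|V(\tau)-V^0|\le p-p^2/2$ for every $\tau\in\R(H)$.\\
{\rm(c)} Both results are sharp in the Brownian setting. Precisely, let $t\ge0$, $x\in[0,1]$ and
$$\tfrac12e^{-\lambda t}x^2\le y\le1-\tfrac12e^{-\lambda t}(1-x)^2.$$
Then there are rewards, and horizons in $\R(H)$ with $G_t=e^{-\lambda t}$, for which $(S_t,S_t^0)$ is deterministic and arbitrarily close to $(x,y)$. For $p=1-e^{-\lambda T}$, the bound in {\rm(b)} cannot be lowered.
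\end{theorem}

The proof uses the next lemma. It is a conditional form of an observation of Kardaras \cite{Kardaras}, namely that $K_{\tau-}$ is stochastically smaller than a uniform variable.

\begin{lemma}\label{uniform}
For $N\in\N$, $t\ge0$ and $0<r\le1$, we have
$$E\Big[\int_t^\infty I_{\{H_{s-}<rH_t\}}N_sdK_s\,\Big|\,\F_t\Big]\le rN_tH_t.$$
\end{lemma}

\begin{proof}
The stopping time $\rho:=\inf\{s\ge t:H_s\le rH_t\}$ is finite, and the indicator vanishes on $(t,\rho]$. By Lemma \ref{basic}-(b), the left-hand side is at most $E[N_\rho H_\rho|\F_t]$. We conclude by using $H_\rho\le rH_t$ and the supermartingale property of $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{twoSnell}]
The three parts prove the three assertions in order.\\
{\bf Part 1.} Fix $\sigma\ge t$, put $\varphi:=k^{[\sigma]}$ and $U_s:=H_{s-}/H_t$ for $s>t$, and consider the $[0,1]$-valued variables
$$x:=\frac1{G_t}E\Big[\int_t^\infty\varphi NdK\,\Big|\,\F_t\Big],\qquad y:=\frac1{H_t}E\Big[\int_t^\infty\varphi\,dK\,\Big|\,\F_t\Big].$$
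We have $NH_-\le1$ and
$$\varphi U\ge x\varphi-(x-U)^+=x\varphi-\int_0^xI_{\{U<r\}}dr.$$
Since $x$ is $\F_t$-measurable, Lemma \ref{uniform} and Fubini's theorem give
$$y\ge E\Big[\int_t^\infty\varphi UNdK\,\Big|\,\F_t\Big]\ge G_tx^2-G_t\int_0^xr\,dr=\tfrac12G_tx^2.$$
The same argument applied to $1-\varphi$ gives $y\le1-\frac12G_t(1-x)^2$. Both bounds are continuous and increasing in $x\in[0,1]$. So (\ref{quadratic}) follows by taking essential suprema over $\sigma$.\\
{\bf Part 2.} For any $\sigma\in\J$, the process $\varphi:=k^{[\sigma]}$ equals $X_{\sigma\wedge T}$ after $T$. By Lemma \ref{basic}-(b), replacing $N$ with $N^T$ does not change $E\int_0^\infty\varphi NdK$. So we assume $N=N^T$. Then $N_sH_{(s\wedge T)-}\le\min(1,N_s)$, and therefore $(N-1)^+\le N\min(K_-,p)$. Since $E\int_0^\infty(N-1)dK=0$ and $0\le\varphi\le1$, Lemma \ref{uniform} yields
\begin{align*}
\Big|E\int_0^\infty\varphi(N-1)dK\Big|&\le E\int_0^\infty(N-1)^+dK\\
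&\le\int_0^pE\Big[\int_0^\infty I_{\{H_-<1-u\}}NdK\Big]du\le\int_0^p(1-u)du.
\end{align*}
This proves (b).\\
{\bf Part 3.} Fix $h>0$ and put $t_j:=t+jh$. For $j\ge0$, choose an event $A_j$ determined by $W_{t_{j+1}}-W_{t_j}$, with $P(A_0)=e^{-\lambda t}$ and $P(A_j)=e^{-\lambda h}$ for $j\ge1$. By independence, the formulas
$$N_s:=e^{\lambda t_j}P(A_0\cap\dots\cap A_j|\F_s),\qquad s\le t_{j+1},\quad j\ge0,$$
are consistent. They define a martingale that equals one on $[0,t]$ and is independent of $\F_t$. On $[t_j,t_{j+1}]$ we have $N_s\le e^{\lambda s}$, so $N\in\N$. On the same interval, for $j\ge1$, $N_s$ vanishes outside $A_0\cap\dots\cap A_{j-1}$. Hence
\begin{equation}\label{alive}
P(N_s>0)\le e^{-\lambda(s-2h)},\qquad s\ge t+h.
\end{equation}
We use a horizon with martingale factor $N^{(\varepsilon)}$, for which $G_t=e^{-\lambda t}$.

It is enough to treat $x\in(0,1)$. Define $r>t$ by $e^{-\lambda(r-t)}=x$, suppose $h<r-t$, and take $X=0$ and $k_s=I_{\{s>r,\ N_s>0\}}$. Whenever $X=0$, the choice $\sigma=\infty$ is optimal for both $S_t$ and $S_t^0$, so these are linear in $k$. Here they are deterministic, and
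$$S_t=(1-\varepsilon)x+\varepsilon S^0_t,\qquad S_t^0=e^{\lambda t}\int_r^\infty\lambda e^{-\lambda s}P(N_s>0)ds\le\tfrac12e^{2\lambda h}e^{-\lambda t}x^2.$$
Together with (a), this shows that $(S_t,S_t^0)$ tends to $(x,\frac12e^{-\lambda t}x^2)$ as $h$ and $\varepsilon$ go to zero. If $k'$ is built in the same way from $1-x$, then $1-k'$ gives the limit $(x,1-\frac12e^{-\lambda t}(1-x)^2)$. Convex combinations of $k$ and $1-k'$ give all the intermediate values of $y$.

Finally, take $t=0$, $k_s=I_{\{N_{s\wedge T}>0\}}$ and $X=kI_{\Lbrack T,\infty\Lbrack}$. This reward has maturity $T$, and $k^{[\sigma]}\le k=k^{[\infty]}$. Thus $V(\tau)\ge1-\varepsilon$. For $t=0$, (\ref{alive}) holds for all $s\ge0$, and so
$$V^0\le e^{2\lambda h}\int_0^\infty\lambda e^{-\lambda s}e^{-\lambda(s\wedge T)}ds=e^{2\lambda h}\big(1-p+p^2/2\big).$$
Letting $h$ and $\varepsilon$ go to zero ends the proof.
\end{proof}

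\subsection{Brownian motion and constant intensity}
We work in the Brownian setting. Our first result concerns the sale of an asset with price $W_t+\mu t$, which is liquidated at $\tau$ if it has not been sold before. This reward is unbounded, and we treat it by direct verification. We put
$$\alpha:=\frac\mu\lambda,\qquad g(y):=e^{-\lambda y^2},\qquad\psi(y):=\int_0^yg(z)dz,\qquad\kappa:=\psi(\infty)=\frac12\sqrt{\frac\pi\lambda},$$
$$M:=H\is W,\qquad Y_t:=e^{\lambda t}\Big(M_t-\min_{s\le t}M_s\Big),\qquad Y'_t:=e^{\lambda t}\Big(\max_{s\le t}M_s-M_t\Big).$$

\begin{theorem}\label{selling}
In the Brownian setting, let $X_t=k_t=W_t+\mu t$ with $\mu\in\mathbb R$. Then the following assertions hold.\\
{\rm(a)} We have
$$\underline V=\int_0^{\alpha^+}\big(1-e^{-\lambda y^2}\big)dy,\qquad V^0=\alpha^+,\qquad\overline V=\Big(\alpha+\frac12\sqrt{\frac\pi\lambda}\Big)^+.$$
{\rm(b)} There are horizons in $\R(H)$ with $G=g(Y)$ and with $G=g(Y')$. For every $\mu$, the first attains $\underline V$ and the second attains $\overline V$.\\
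{\rm(c)} The stopping time $\sigma^*:=\inf\{t:Y_t\ge\alpha\}$ satisfies $E[X^{\mathbb G}_{\sigma^*\wedge\tau}]\ge\underline V$ for every $\tau\in\R(H)$.
\end{theorem}

No randomization is needed in this model. For a small positive drift, the hazard alone suggests the value $\mu/\lambda$, whereas the amount that can be secured is asymptotic to $\mu^3/(3\lambda^2)$.

\begin{proof}
The first part prepares the verification, and the other two treat the two end points.\\
{\bf Part 1.} Put $L_t:=-\int_0^te^{\lambda s}d(\min_{u\le s}M_u)$ and $L'_t:=\int_0^te^{\lambda s}d(\max_{u\le s}M_u)$. These processes are continuous and nondecreasing, and they increase only on $\{Y=0\}$ and $\{Y'=0\}$ respectively. Moreover,
$$dY=\lambda Ydt+dW+dL,\qquad dY'=\lambda Y'dt-dW+dL'.$$
We have $\frac12\psi''+\lambda y\psi'=0$ and $\psi'(0)=1$, as well as $\frac12g''+\lambda yg'+\lambda g=0$ and $g'(0)=0$. By It\^o's formula, $\psi(Y)-L=g(Y)\is W$ is a martingale, and $e^{\lambda t}g(Y_t)$ is a positive element of $\N$. The zero set of $Y$ is Lebesgue negligible by the occupation times formula. So Proposition \ref{realize}-(a) provides a horizon in $\R(H)$ with $G=g(Y)$. The same statements hold for $(Y',L')$. In particular, for bounded $\sigma\in\J$,
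\begin{equation}\label{EL}
E[L_\sigma]=E[\psi(Y_\sigma)],\qquad E[L'_\sigma]=E[\psi(Y'_\sigma)].
\end{equation}

Now let $\tau\in\R(H)$ be arbitrary. Its martingale factor $N$ is bounded on bounded intervals, so $P(\tau>t)=E[G_t]=e^{-\lambda t}$. The inequalities of Cauchy--Schwarz and Doob give
$$E\Big[\sup_{t\le\tau}|W_t|\Big]\le\sum_{n\ge0}2\sqrt{n+1}\,e^{-\lambda n/2}<\infty.$$
Thus $\sup_t|X_t^{\mathbb G}|$ is integrable, and $V(\tau)$ is the supremum of $E[X_\sigma^{\mathbb G}]$ over bounded $\sigma\in\J$. For such $\sigma$, (\ref{factors}) gives $E[X^{\mathbb G}_\sigma]=E[N_\sigma\widehat X_\sigma]$. Integration by parts gives $\widehat X=M+\alpha K$, and hence $V^0=\alpha^+$. Since $M=HY-H\is L=H\is L'-HY'$, we also obtain
\begin{align}
E[X^{\mathbb G}_\sigma]&=\alpha+E\big[G_\sigma(Y_\sigma-\alpha)-(G\is L)_\sigma\big]\label{low}\\
&=\alpha+E\big[(G\is L')_\sigma-G_\sigma(Y'_\sigma+\alpha)\big].\label{up}
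\end{align}
{\bf Part 2.} If $G=g(Y)$, then $G\is L=L$. By (\ref{EL}) and (\ref{low}),
$$E[X_\sigma^{\mathbb G}]=\alpha+E[f(Y_\sigma)],\qquad f(y):=g(y)(y-\alpha)-\psi(y).$$
As $f'(y)=g'(y)(y-\alpha)$, the maximum of $f$ on $[0,\infty)$ is reached at $\alpha^+$. Hence this horizon satisfies $V(\tau)\le\alpha+f(\alpha^+)=\alpha^+-\psi(\alpha^+)$.

Next, let $\tau\in\R(H)$ be arbitrary. If $\alpha\le0$, then $\sigma^*=0$ earns zero. If $\alpha>0$, put $\sigma:=\sigma^*\wedge n$. Then $G_\sigma(Y_\sigma-\alpha)\ge-\alpha G_n$, and $E[(G\is L)_\sigma]\le E[L_\sigma]\le\psi(\alpha)$. So (\ref{low}) gives
$$E[X_\sigma^{\mathbb G}]\ge\alpha-\alpha e^{-\lambda n}-\psi(\alpha).$$
Letting $n$ go to infinity proves (c) and all the claims about $\underline V$.\\
{\bf Part 3.} Suppose $\alpha\ge-\kappa$. Since $0\le G\le1$ and $\psi(y)\le\min(y,\kappa)$ for $y\ge0$,
$$-G_\sigma(Y'_\sigma+\alpha)\le(\kappa-Y'_\sigma)^+\le\kappa-\psi(Y'_\sigma).$$
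Thus (\ref{EL}) and (\ref{up}) give $V(\tau)\le\alpha+\kappa$ for every $\tau\in\R(H)$. As $V(\tau)$ is nonnegative and nondecreasing in $\mu$, it vanishes when $\alpha\le-\kappa$.

If $G=g(Y')$, then (\ref{up}) becomes
$$E[X_n^{\mathbb G}]=\alpha+E\big[\psi(Y'_n)-g(Y'_n)(Y'_n+\alpha)\big].$$
Because $E[g(Y'_n)]=e^{-\lambda n}$, the variables $Y'_n$ tend to infinity in probability. By bounded convergence, $E[X_n^{\mathbb G}]$ tends to $\alpha+\kappa$. This ends the proof.
\end{proof}

Our last result computes the capacity of the events $\{W_T>x\}$. It involves the Fisher--KPP free boundary problem
\begin{equation}\label{FBP}
\begin{cases}
\partial_tu=\frac12\partial_{xx}u+\lambda u&\mbox{for }t>0,\ x>\gamma_t,\\
u(t,x)=1&\mbox{for }t>0,\ x\le\gamma_t,\\
\partial_xu(t,\gamma_t)=0&\mbox{for }t>0,\\
u(0,x)=I_{\{x<0\}}.&
\end{cases}
\end{equation}
This problem arises as the hydrodynamic limit of branching Brownian motion with selection. We use three facts proved by Berestycki, Brunet and Penington \cite[Theorems 1.1 and 1.2, Proposition 1.3, Corollary 3.3]{BBP}, after rescaling time and space.
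\begin{enumerate}
\item[(i)] Problem (\ref{FBP}) has a unique classical solution $(u,\gamma)$ with $0\le u\le1$.
\item[(ii)] The function $u$ is the pointwise limit of the $[0,1]$-valued solutions $u_n$ of $\partial_tu_n=\frac12\partial_{xx}u_n+\lambda(u_n-u_n^n)$ with the same initial condition.
\item[(iii)] With $\rho:=T\wedge\inf\{t\in[0,T):x-W_t\le\gamma_{T-t}\}$, we have
$$u(T,x)=E\big[e^{\lambda\rho}I_{\{\rho<T\}}+e^{\lambda T}I_{\{\rho=T,\ W_T>x\}}\big].$$
\end{enumerate}

\begin{theorem}\label{FKPP}
In the Brownian setting, for every $T>0$ and $x\in\mathbb R$,
$$\sup_{\tau\in\R(H)}P(W_T>x\,|\,\tau>T)=c(W_T>x)=u(T,x).$$
For fixed $T$, one sequence of horizons approaches the supremum uniformly in $x$.
\end{theorem}

\begin{proof}
Put $A:=\{W_T>x\}$. By Theorem \ref{capacity}-(d), it suffices to prove $c(A)=u(T,x)$. The stopping time equal to $\rho$ on $\{\rho<T\}\cup A$, and to infinity elsewhere, is admissible in (\ref{c}). So (iii) gives $c(A)\le u(T,x)$.

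Conversely, put $U_t:=e^{\lambda t}u_n(T-t,x-W_t)$ for $t<T$, and $U_T:=e^{\lambda T}I_A$. By Duhamel's formula, $u_n(t,\cdot)$ differs by at most $\lambda t$ from the solution of the heat equation with the same initial condition. Since $P(W_T=x)=0$, the process $U$ is continuous at $T$. By It\^o's formula its drift is $\lambda e^{\lambda t}u_n^n\ge0$, so it is a bounded submartingale on $[0,T]$. If $\sigma\in\J$ is finite on $A$, then $U_{\sigma\wedge T}\le e^{\lambda\sigma}I_{\{\sigma<\infty\}}$. Hence $u_n(T,x)=U_0\le c(A)$, and (ii) completes the proof.
\end{proof}

\begin{remark}
By \cite[Proposition 1.3]{BBP}, $u(T,x)=1$ exactly when $x\le\gamma_T$. So $\gamma_T$ is the highest level that $W_T$ can be made to exceed, given survival, with probability arbitrarily close to one. The front asymptotics of Berestycki, Penington and Tough \cite{BPT} give
$$\gamma_T=\sqrt{2\lambda}\,T-\frac3{2\sqrt{2\lambda}}\log T+O(1)\qquad\mbox{as }T\to\infty.$$
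If only the exponential law of $\tau$ is prescribed, the corresponding level is the upper $e^{-\lambda T}$-quantile of $W_T$, which is $\sqrt{2\lambda}\,T-\frac1{2\sqrt{2\lambda}}\log T+O(1)$. Prescribing the intensity instead of the law thus replaces the coefficient $1/2$ by Bramson's coefficient $3/2$.
\end{remark}

\section{Conclusion}
The hazard of a random horizon confines the value of an optimal stopping problem to an interval, and we have identified this interval. Its end points are governed by the submodular capacity (\ref{c}). The lower one is also the supremum of the amounts that an agent can secure from the hazard alone, provided that she may randomize. The two Snell envelopes of \cite{CA} obey the sharp inequalities (\ref{quadratic}). For a reward in $[0,1]$ with maturity $T$ and $K_T\le p$, the error made by discounting at the hazard rate is at most $p-p^2/2$, and it can be arbitrarily close to this bound. In the worst case, it is therefore of the same order as the default probability itself.

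The general results require no Markov property, no continuity and no density hypothesis. They do require $G>0$, condition (\ref{H}), and bounded rewards whose payment at $\tau$ is optional, whereas \cite{CA} allows this payment to be progressive. We proved that the end points are attained for the selling problem, and we do not claim this in general.

\appendix
\section{Proofs of Lemma \ref{basic} and Proposition \ref{realize}}\label{app}

\begin{proof}[Proof of Lemma \ref{basic}]
Assertion (a) holds because $b$ is nondecreasing and $b_{T_n}\le n$.

Integration by parts shows that $NH+N\is K=1+H_-\is N$ is a local martingale. It is bounded by $n$ on $\Lbrack0,T_n\Rbrack$, and $E[N_{T_n}H_{T_n}]\le1/n$. Taking expectations at $T_n$ and letting $n$ go to infinity gives $E[(N\is K)_\infty]=1$. This local martingale is dominated by $1+(N\is K)_\infty$, so it is a uniformly integrable martingale. Its terminal value is $(N\is K)_\infty$, because $N$ has a finite limit and $H_\infty=0$. This proves (b).

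If $N\in\N^u$, then $N$ is the optional projection of the constant process $N_\infty$, which gives the last claim of (c). We apply that claim to $N^{T_n}$. By (b), the difference in (c) is then at most
\[\beta E\int_{T_n}^\infty(N+N_{T_n})dK=2\beta E[N_{T_n}H_{T_n}]\le\frac{2\beta}n.\qedhere\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{realize}]
1) We prove (a). Put $F:=1-NH$ and $B:=N\is K$. By the preceding proof, $F-B$ is a martingale, $F_\infty=1$ and $E[B_\infty]=1$. Since $NH_-\le1$, we also have $0\le\Delta B\le F\le1$.

For $\delta>0$, the process $\Pi:={\cal E}(-(F+\delta)^{-1}\is B)$ is nonincreasing, with $\Pi_\infty>0$. Integration by parts gives $d((F+\delta)\Pi)=\Pi_-d(F-B)$, so $(F+\delta)\Pi$ is a bounded martingale. Let $B^c$ be the continuous part of $B$. The non-adapted process
$$\Phi^\delta_t:=(1+\delta)\frac{\Pi_\infty}{\Pi_t}=(1+\delta)\exp\Big(-\int_t^\infty\frac{dB^c_s}{F_s+\delta}\Big)\prod_{s>t}\Big(1-\frac{\Delta B_s}{F_s+\delta}\Big)$$
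therefore has optional projection $F+\delta$. It satisfies $d\Phi^\delta=\Phi^\delta(F+\delta)^{-1}dB$, and hence
$$\int_0^\infty\frac{\Phi^\delta}{F+\delta}\,dB\le1+\delta.$$
As $\delta$ decreases to zero, $\Phi^\delta$ decreases to a measurable process $\Phi$ with optional projection $F$. By Fatou's lemma, the random measure
$$\nu(dt):=\Phi_tF_t^{-1}I_{\{F_t>0\}}dB_t$$
on $(0,\infty)$ has mass at most one. By hypothesis, $dB$ does not charge $\{F=0\}$. So, for every nonnegative optional $\varphi$,
$$E\int_0^\infty\varphi\,d\nu=E\int_0^\infty\varphi I_{\{F>0\}}dB=E\int_0^\infty\varphi\,dB.$$
Taking $\varphi=1$ shows that $\nu$ is almost surely a probability.

On $\Omega\times(0,1)$, with the product of $P$ and Lebesgue measure, let $\tau(\omega,r)$ be the $r$-quantile of $\nu(\omega,\cdot)$. Then $0<\tau<\infty$ and $D^o=B$. Lemma \ref{basic}-(b) gives $G_t=E[B_\infty-B_t|\F_t]=N_tH_t>0$, and then $\widetilde G=G+\Delta B=NH_-$. Thus $\widetilde G^{-1}dD^o=-dH/H_-$, that is, $\widetilde{\cal E}=H$. The martingale factor of $\tau$ is $G/H=N$.

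2) We prove (b). The process $N^{(\varepsilon)}$ is a positive element of $\N$, and $N^{(\varepsilon)}H\le1-\varepsilon K$. Since $dK$ does not charge $\{K=0\}$, assertion (a) applies.
\end{proof}

\end{document}
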